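\documentclass[runningheads]{llncs}
\usepackage{amsmath}
\usepackage{amsfonts}
\newcommand{\E}{\mathbb{E}}

\begin{document}
\title{One Spare Item Is Enough: Submodular Maximization with Exact Group Fairness over Any Matroid}
\author{Claude}
\date{Autonomous unpublished manuscript}
\titlerunning{Exact Group Fairness over Any Matroid}
\institute{}
\maketitle

\begin{abstract}
Selection algorithms are often required to give every group in a population its share of the selected items. We study the maximization of a monotone submodular function over the independent sets of a matroid, subject to a lower and an upper quota for each of arbitrarily many disjoint groups. Known constant-factor algorithms meet the quotas only in expectation or give up a constant fraction of each lower quota, and the exact problem was recently shown to be hard to approximate within any constant. We show that this hardness is confined to quotas that are almost infeasible. If some independent set, of any value, exceeds every positive lower quota by one item, then a deterministic polynomial-time algorithm meets all quotas exactly and achieves a $(1/2-\epsilon)$-approximation. It even suffices that a lottery exceeds the quotas in expectation by a constant fraction of an item. Consequently, every feasible instance admits a $(1/2-\epsilon)$-approximation that respects the matroid and the upper quotas and leaves each group at most one item short. The main tool is a labeling procedure that lets local search find improving exchanges of unbounded length.
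\end{abstract}

\section{Introduction}
A committee, a data summary or a list of recommendations chosen for its utility alone may leave out entire groups. A standard remedy is to partition the items into groups $V_1,\dots,V_m$ and to require $\alpha_t\le |S\cap V_t|\le\beta_t$ for the selected set $S$ and every group $t$. Suppose the utility $f$ is monotone and submodular. If the only other constraint is on the size of $S$, the optimal ratio $1-1/e$ remains achievable \cite{celis,halabi20}. Under a matroid constraint the problem is much harder, since it then contains submodular maximization over bipartite perfect matchings.

Tang and Yuan \cite{tang} developed a general framework for meeting group quotas by randomization. It outputs a distribution over feasible sets that is fair in expectation. The set that is actually drawn, however, may be far from fair. A sequence of papers \cite{halabi23,halabi24,mahabadi,chekuri} has therefore asked how fair a \emph{single} independent set can be while keeping a constant fraction of the optimal utility. The following table compares the known answers with ours. All algorithms in it respect the matroid and the upper quotas.

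\begin{center}\small
\begin{tabular}{l|l|l|l}
Source & Ratio & Items from group $t$ & Restriction\\\hline
\cite{halabi23} & $1/4-\epsilon$ & $\ge\lfloor\alpha_t/2\rfloor$ & none\\
\cite{mahabadi} & $\Omega(\epsilon)$ & $\ge(1-\epsilon)\alpha_t$ & in expectation\\
\cite{chekuri} & $1/2-\epsilon$ & $\ge(1-\epsilon)\alpha_t$ & constant $m$\\
\cite{chekuri} & $\Omega(1/\log n)$ & $\ge\alpha_t$ & quasi-polynomial time\\\hline
Theorem \ref{thm:main} & $1/2-\epsilon$ & $\ge\alpha_t$ & constant additive slack\\
Proposition \ref{prop:one} & $1/2-\epsilon$ & $\ge\alpha_t-1$ & none
\end{tabular}
\end{center}

Chekuri, Rohwedder, Singer, Vondr\'ak and Zenklusen \cite{chekuri} also proved, under complexity assumptions, that exact fairness rules out every constant ratio. Their hard instances are perfect matching instances, in which the lower quotas exhaust the matroid. We show that a little spare capacity restores a constant ratio, however large and numerous the quotas are. Our contributions are as follows.

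\begin{itemize}
\item Our main result (Theorem \ref{thm:main}) is a deterministic $(1/2-\epsilon)$-approximation that violates no constraint. It runs in polynomial time whenever some distribution over independent sets exceeds the positive lower quotas in expectation by a fixed positive amount. The ratio is the one that Lee, Sviridenko and Vondr\'ak \cite{lee} obtain with no lower quotas at all.
\item On every feasible instance we obtain the same ratio with each group at most one item short. By \cite{chekuri}, one cannot be replaced by zero. We also construct a lottery over such sets in which each group is short with probability at most $\epsilon$.
\item With slack $1/q$, the best lottery that is fair in expectation is at most $2q+5$ times better than the best fair set. We also give an $\Omega(1/\log q)$-approximation in time $n^{O(\log q)}$, and we show that slack $m^{-\gamma}$ does not suffice for a constant ratio.
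\item The results extend to matroid bases and to quotas on two attributes.
\end{itemize}

\paragraph{Additional Related Work.}
Our algorithm is a local search in an exchange graph, following \cite{lee}. The closest work is \cite{chekuri}, where long exchanges are found by solving submodular orienteering and extracting a feasible cycle from a closed walk. We use this scheme too. The uncrossing step behind it is classical in weighted matroid intersection \cite[Chapter 41]{schrijver}. General orienteering algorithms \cite{pal,rz,rohwedder} lose a super-constant factor. Our new ingredients are a labeling procedure whose loss is controlled by round-trip distances in the exchange graph, and a bound on these distances in terms of the slack. The procedure resembles the Bellman--Ford algorithm. Its analysis hits long paths with a random set of vertices, an idea familiar from \cite{ullman}.

\section{Preliminaries and Problem Statement}
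Let $V$ be a set of $n$ items, partitioned into nonempty groups $V_1,\dots,V_m$. We write $t(e)$ for the group of item $e$ and $S_t$ for $S\cap V_t$. A matroid on $V$ is given by an independence oracle, and a monotone submodular function $f:2^V\to\mathbb{R}_{\ge0}$ by a value oracle. All submodular functions in this paper vanish on the empty set, and $f(X\mid Y)=f(X\cup Y)-f(Y)$. Each group has integer quotas $0\le\alpha_t\le\beta_t$.

\begin{center}
\framebox{\begin{minipage}{0.6\textwidth}\small
\textbf{P.0} $\max_{S\subseteq V} f(S)$\\
\textbf{subject to:}
\[\begin{cases}S \text{ is independent},\\ \alpha_t\le|S_t|\le\beta_t,\ \forall t\in[m].\end{cases}\]
\end{minipage}}
\end{center}

We call the feasible sets of \textbf{P.0} \emph{fair}, assume that one exists, and denote the optimal value by $OPT$. We measure slack by lotteries.

\begin{definition}\label{def:flex}
Let $q\ge1$ be an integer. An instance is \emph{$q$-flexible} if there are a random independent set $P$ and at most $q$ \emph{exceptional} groups such that $\E|P_t|\ge\alpha_t$ for all $t$, and
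\[\E|P_t|\ge\alpha_t+1/q\quad\text{for every non-exceptional $t$ with }\alpha_t>0.\]
\end{definition}

The set $P$ may have no value and may violate the upper quotas, and the algorithm does not need to know it. One spare item per group gives $q=1$. Every feasible instance is $m$-flexible, so we may assume $q\le m$.

We use three standard facts.
\begin{description}
\item[(F1)] Let $h$ be monotone and submodular. Order a set $X$, and let $w(v)$ be the marginal value of $v\in X$ with respect to its predecessors. Then $w(X)=h(X)$ and $h(Y)\ge w(Y\cap X)$ for all $Y$. In particular, if a random set $Y$ contains each element of $X$ with probability at least $p$, then $\E h(Y)\ge p\,h(X)$.
\item[(F2)] Let $S$ and $P$ be independent. There is an injection $\pi$ from the items of $P\setminus S$ spanned by $S$ into $S\setminus P$ such that every $S-\pi(e)+e$ is independent. (Extend $P\cap\mathrm{span}(S)$ by items of $S$ to a base of $\mathrm{span}(S)$, and apply the bijective exchange theorem \cite{brualdi}.)
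\item[(F3)] Let $S$ be independent, $A\subseteq V\setminus S$ and $B\subseteq S$. Join $e\in A$ to $s\in B$ when $S-s+e$ is independent. If this graph has exactly one perfect matching, then $(S\setminus B)\cup A$ is independent \cite[Theorem 39.13]{schrijver}.
\end{description}

\section{Approximation Algorithm for \textbf{P.0}}\label{sec:alg}
Each step of our local search attempts to solve the following problem.

\begin{definition}[FairCycle]
We are given a loopless digraph $D$ on a vertex set $N$, a root $r\in N$, vertex costs $c(v)\ge\eta>0$, and a monotone submodular function $h$ on $N$ with $h(\{r\})=0$. For a walk $W=v_0v_1\cdots v_l$, let
\[c(W)=c(v_0)+\dots+c(v_{l-1}),\qquad h(W)=h(\{v_0,\dots,v_l\}).\]
A closed walk is \emph{profitable} if $h(W)>c(W)$. \textsc{FairCycle} asks for a profitable closed walk.
\end{definition}

Our procedure may fail even when a profitable walk exists. On flexible instances, however, a failure certifies that the current solution is good. This leads to the main theorem.

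\begin{theorem}\label{thm:main}
For every $\epsilon\in(0,1/2)$ and every $q$-flexible instance of \textbf{P.0}, a fair set $S$ with $f(S)\ge(1/2-\epsilon)OPT$ can be computed deterministically in time $n^{O(q\epsilon^{-2}\log(1/\epsilon))}$.
\end{theorem}

The rest of this section proves the theorem. We first study \textsc{FairCycle} on an arbitrary digraph and then specialize to exchange graphs.

\paragraph{A labeling procedure for \textsc{FairCycle}.}
Let $d(u,v)$ be the least cost of a walk from $u$ to $v$. The \emph{round trip} of $v$ is $\rho(v)=d(r,v)+d(v,r)$. Let $R=\{v:\rho(v)<\infty\}$, which is the strongly connected component of $r$.

The procedure has an integer parameter $k\ge1$ and a parameter $\lambda\in(1,2]$. For each $v\in R$ it stores one walk $L_v$ from $v$ to $r$, called the \emph{label} of $v$. Walks are compared by the score $\phi(W)=h(W)-\lambda c(W)$, and we write $\phi_v=\phi(L_v)$. The label of $r$ is the trivial walk, so $\phi_r=0$. Juxtaposition denotes concatenation of walks.

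\begin{center}
\framebox{\begin{minipage}{0.93\textwidth}\small
\textsc{Label}$(k,\lambda)$
\begin{enumerate}
\item For $v\in R$, let $K_v$ be a cheapest path from $r$ to $v$, and let $L_v$ be a cheapest path from $v$ to $r$. If some $K_vL_v$ is profitable, return it.
\item While there are $v\in R\setminus\{r\}$, $u\in R$ and a walk $Q$ from $v$ to $u$ with at most $k$ arcs such that $\phi(QL_u)>\phi_v+\eta$, set $L_v\leftarrow QL_u$.
\item Test all walks $K_vL_v$, all walks $QL_u$ in which $Q$ starts at $r$ and has at most $k$ arcs, and all closed walks of $D$ with at most $k$ arcs. Return a profitable one if there is one, and otherwise fail.
\end{enumerate}
\end{minipage}}
\end{center}

\begin{lemma}\label{lem:label}
\textsc{Label} runs in time $|N|^{O(k)}\mathrm{poly}(c(N)/\eta)$, where $c(N)=\sum_{v}c(v)$. If it fails, then every walk $Q$ with at most $k$ arcs from $v\in R$ to $u\in R$ satisfies
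\begin{equation}\label{eq:bell}
h(Q\mid L_u)\le\lambda c(Q)+\phi_v-\phi_u+\eta,
\end{equation}
and every $v\in R$ satisfies
\begin{equation}\label{eq:round}
h(L_v)\le\frac{\lambda}{\lambda-1}\,\rho(v).
\end{equation}
\end{lemma}
\begin{proof}
If Step 1 does not return, then $h(\{v\})\le\rho(v)\le2c(N)$ for all $v\in R$. Labels stay inside $R$, so $h(L_v)\le2|N|c(N)$ throughout. Each score starts at no less than $-2c(N)$, and each update raises it by more than $\eta$. Hence the number of updates per vertex is $O(|N|c(N)/\eta)$. The same bound holds for the length of each label, since every arc costs at least $\eta$. This gives the running time.

We have $\phi(QL_u)=h(Q\mid L_u)-\lambda c(Q)+\phi_u$. For $v\ne r$ this is at most $\phi_v+\eta$ by Step 2. For $v=r$ it is at most $0$ by Step 3. This proves (\ref{eq:bell}).

Scores never decrease, so $h(L_v)-\lambda c(L_v)\ge-\lambda d(v,r)$. Since $K_vL_v$ is not profitable, $h(L_v)\le d(r,v)+c(L_v)$. Together these give
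\[\lambda h(L_v)\le\lambda d(r,v)+\lambda c(L_v)\le\lambda\rho(v)+h(L_v),\]
which is (\ref{eq:round}).\qed
\end{proof}

Inequality (\ref{eq:bell}) bounds only the value that $Q$ adds to a label, and an unlucky label may already contain most of that value. Inequality (\ref{eq:round}) limits how much a label can contain. The next lemma cuts long cycles at a sparse random set of vertices, so that only a small fraction of the labels is charged. Each of these is charged once, however many cycles pass through its vertex. A \emph{cycle} always means a simple directed cycle.

\begin{lemma}\label{lem:portal}
Suppose that \textsc{Label}$(k,\lambda)$ fails. Let $\mathcal{C}$ be a family of cycles, let $H\subseteq R$, and let $j\ge1$. Assume that on every $C\in\mathcal{C}$ with $|C|>k$, any $k$ consecutive vertices include at least $j$ vertices of $H$. Then for every $\theta\in(0,1]$,
\[(1-e^{-\theta j})\,h\Big(\bigcup_{C\in\mathcal{C}}C\Big)\le\sum_{C\in\mathcal{C}}\big(\lambda c(C)+\eta|C|\big)+\frac{\theta\lambda}{\lambda-1}\sum_{v\in H}\rho(v).\]
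\end{lemma}
\begin{proof}
Mark each vertex of $H$ independently with probability $\theta$, and let $U$ be the union of the labels of the marked vertices.

Consider $C\in\mathcal{C}$ with $|C|>k$. It meets $H$, so it lies in $R$. Call a vertex of $C$ \emph{served} if one of the $k$ vertices following it on $C$ is marked, and assign it to the first such vertex. Each vertex of $C$ is served with probability at least $1-e^{-\theta j}$. The arcs leaving the vertices assigned to a marked vertex $u$ form a path $Q_{C,u}$ that ends at $u$ and has at most $k$ arcs. These paths and the remaining single arcs partition the arcs of $C$. Sum (\ref{eq:bell}) over all parts. The scores cancel, and the left sides for the single arcs are nonnegative, so
\[\sum_{u\in C\text{ marked}}h(Q_{C,u}\mid L_u)\le\lambda c(C)+\eta|C|.\]
Let $X_C$ be the set of served vertices of $C$. Since $L_u\subseteq U$ for marked $u$, submodularity gives $h(X_C\mid U)\le\lambda c(C)+\eta|C|$.

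If $|C|\le k$, let $X_C$ consist of all vertices of $C$. The same bound then holds by Step 3. Therefore $X=\bigcup_C X_C$ satisfies
\[h(X)\le h(X\mid U)+h(U)\le\sum_{C\in\mathcal{C}}\big(\lambda c(C)+\eta|C|\big)+\sum_{u\text{ marked}}h(L_u).\]
Take expectations, using (F1) on the left and (\ref{eq:round}) on the right.\qed
\end{proof}

\paragraph{Improving a fair set.}
Let $S$ be fair. Its \emph{exchange graph} has vertex set $N=V\cup[m]\cup\{r\}$. Its arcs are the following, where $e\notin S$, $s\in S$ and $t\in[m]$:
\begin{itemize}
\item $t(e)\to e$, $\ s\to t(s)$ and $r\to s$;
\item $e\to r$ if $S+e$ is independent;
\item $e\to s$ if $S+e$ is dependent and $S-s+e$ is independent;
\item $r\to t$ if $|S_t|<\beta_t$, and $t\to r$ if $|S_t|>\alpha_t$.
\end{itemize}
Let $w$ be the weights that (F1) assigns to $S$ under $f$, so that $w(S)=f(S)$. Set $c(s)=w(s)+\eta$ for $s\in S$ and $c(v)=\eta$ for all other vertices. Set $h(X)=f(X\cap V\mid S)$. This defines an instance of \textsc{FairCycle}.

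\begin{lemma}\label{lem:improve}
Given a profitable closed walk, one can find in polynomial time a fair set $S'$ with $f(S')>f(S)+\eta$.
\end{lemma}
\begin{proof}
Split the walk into cycles. Since $c$ is additive and $h$ is subadditive, some cycle $C$ is profitable. Its arcs of the form $e\to s$ are a perfect matching $\mu$ between two sets of items $A_0$ and $B_0$.

Suppose that the exchange graph has a second perfect matching $\mu'$ from $A_0$ to $B_0$. Take the multiset union of the arcs of $C$ and of $(C\setminus\mu)\cup\mu'$. Every vertex of $C$ has in-degree and out-degree two in it. An arc $e\to s$ of $\mu'\setminus\mu$, together with the path of $C$ from $s$ to $e$, forms a cycle $C_1$ shorter than $C$. Split the remaining arcs into cycles. At most one of them visits all vertices of $C$, because the vertices of $C_1$ have only one visit left. Discard this cycle if it exists. The cycles that remain, including $C_1$, are shorter than $C$ and cover each vertex of $C$ exactly $a$ times, for some $a\in\{1,2\}$. Their costs sum to $a\,c(C)$, and by (F1) their values sum to at least $a\,h(C)$. So one of them is profitable. After at most $|N|$ such replacements, $\mu$ is unique.

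Let $A$ and $B$ be the items of $C$ outside and inside $S$, respectively, and let $S'=(S\setminus B)\cup A$. By (F3), $(S\setminus B_0)\cup A_0$ is independent, and it lies in $\mathrm{span}(S)$. The only possible item of $A\setminus A_0$ is the predecessor of $r$ on $C$, which lies outside $\mathrm{span}(S)$. Hence $S'$ is independent.

On $C$, each item of $A$ is preceded by its group and each item of $B$ is followed by its group. So the count of group $t$ changes by at most one. It rises only if $C$ uses $r\to t$, and it falls only if $C$ uses $t\to r$. Thus $S'$ is fair. Finally, by submodularity and (F1),
\[f(S')\ge f(S\setminus B)+f(A\mid S)\ge f(S)-w(B)+h(C)>f(S)+\eta.\]
\qed
\end{proof}

We can now state the algorithm. By matroid intersection, determine which items belong to some fair set, and let $M$ be the largest singleton value among them. Then $M\le OPT\le nM$, and we may assume $M>0$. Start with a fair set $S$ that contains an item of value $M$. Set
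\[\eta=\frac{\epsilon M}{n},\quad\lambda=1+\epsilon,\quad\theta=\frac{\epsilon^2}{q+1},\quad j=\Big\lceil\frac{\ln(1/\epsilon)}{\theta}\Big\rceil,\quad k=3(j+q+3).\]
Run \textsc{Label}$(k,\lambda)$ on the exchange graph of $S$. If it succeeds, update $S$ by Lemma \ref{lem:improve} and repeat. If it fails, output $S$.

There are at most $n^2/\epsilon$ updates, and $c(N)/\eta=O(n^2/\epsilon)$, so the running time is as claimed. From now on $S$ denotes the output, and
\[Z=f(S)+4\eta n\le(1+4\epsilon)f(S).\]

\paragraph{Bounding the round trips.}
For an independent set $P$, take $\pi$ from (F2). The \emph{comparison walks} of $P$ are
\begin{itemize}
\item $t(e)\to e\to\pi(e)\to t(\pi(e))$, for each $e\in P\setminus S$ spanned by $S$;
\item $t(e)\to e\to r$, for every other $e\in P\setminus S$;
\item $r\to s\to t(s)$, for each $s\in S\setminus P$ outside the image of $\pi$.
\end{itemize}
There are at most $n$ such walks, and their total cost is at most $f(S)+3\eta n$. The number that start at group $t$, minus the number that end there, is $|P_t|-|S_t|$.

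Let $H$ be the set of non-exceptional groups $t$ with $S_t\neq\emptyset$. The next lemma is the only place where the slack is used.

\begin{lemma}\label{lem:slack}
$\sum_{t\in H}\rho(t)\le(q+1)Z$. In particular, $H\subseteq R$.
\end{lemma}
\begin{proof}
Fix $b>0$ and let $\bar d(v)=\min\{d(v,r),b\}$. A walk from $v$ to $u$ costs at least $\bar d(v)-\bar d(u)$. Sum this over the comparison walks of the random set $P$ of Definition \ref{def:flex}, and take expectations:
\[\sum_{t\in[m]}\bar d(t)\,\big(\E|P_t|-|S_t|\big)\le f(S)+3\eta n.\]
If the coefficient of $\bar d(t)$ is negative, then $|S_t|>\alpha_t$, so the arc $t\to r$ exists and $\bar d(t)\le\eta$. These terms sum to at least $-\eta n$. If $t\in H$ and $|S_t|=\alpha_t$, then $\alpha_t>0$ and the coefficient is at least $1/q$. Letting $b\to\infty$, we obtain
\[\sum_{t\in H:\,|S_t|=\alpha_t}d(t,r)\le qZ.\]
Every other $t\in H$ has $d(t,r)=\eta$. Moreover, every $t\in H$ is reached by a path $r\to s\to t$ with $s\in S_t$, so $\sum_{t\in H}d(r,t)\le f(S)+2\eta n$. Adding these bounds proves the lemma.\qed
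\end{proof}

\paragraph{Bounding the optimum of \textbf{P.0}.}
Let $O$ be an optimal set and take its comparison walks. If $|O_t|>|S_t|$, add $|O_t|-|S_t|$ copies of the arc $r\to t$. If $|O_t|<|S_t|$, add $|S_t|-|O_t|$ copies of $t\to r$. These arcs exist because $O$ is fair. Now every vertex has equal in-degree and out-degree, so the arcs split into a family $\mathcal{C}$ of cycles. This family covers $O\setminus S$, has at most $4n$ arcs, and has total cost at most $Z$.

Consider $k$ consecutive vertices of a cycle. Deleting $r$ leaves at most two paths. Along them, groups, items outside $S$ and items of $S$ follow one another with period three. Hence the $k$ vertices include at least $k/3-3$ distinct groups that are preceded by an item of $S$. At most $q$ of these are exceptional, so at least $j$ belong to $H$. Lemmas \ref{lem:portal} and \ref{lem:slack} now give
\[(1-\epsilon)f(O\mid S)\le(1+\epsilon)Z+4\eta n+\epsilon(1+\epsilon)Z=(1+O(\epsilon))f(S).\]
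Therefore $OPT\le f(S)+f(O\mid S)\le(2+O(\epsilon))f(S)$. Rescaling $\epsilon$ by a constant completes the proof of Theorem \ref{thm:main}.

\section{Applications}
Taking $q=m$ in Theorem \ref{thm:main} gives exact fairness for any constant number of groups. This section derives consequences for arbitrarily many groups.

\subsection{Fairness up to One Item}\label{sec:one}
Slack can be created in any feasible instance. Partition the groups into blocks $B_0,B_1,\dots$ of size at most $q$, where $B_0$ may be empty. Add a dummy item, ignored by $f$, to every group outside $B_0$. Call a set independent if its original items are independent and it contains at most one dummy from each block. This is a direct sum of matroids.

The new instance is $q$-flexible with exceptional groups $B_0$: take a fair set of the original instance and add one uniformly random dummy from each other block. Its optimum is at least $OPT$. Apply Theorem \ref{thm:main} and delete the dummies. The resulting set meets all quotas in $B_0$, and it misses the lower quotas of each other block by at most one item in total. The case $q=1$ gives the following.

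\begin{proposition}\label{prop:one}
For every fixed $\epsilon>0$ and every feasible instance of \textbf{P.0}, one can compute in deterministic polynomial time an independent set $S$ with $f(S)\ge(1/2-\epsilon)OPT$ and $\alpha_t-1\le|S_t|\le\beta_t$ for all $t\in[m]$.
\end{proposition}

\subsection{Randomized Selection with Guarantees for Every Outcome}
The rare shortfalls can be spread evenly over the groups by multiplicative weights. Give each group a weight $z_t$, initially $1$. In each round, sort the groups by decreasing weight and cut the list into consecutive blocks $B_0,B_1,\dots$ of size $q$, the last one possibly smaller. Compute a set as in Section \ref{sec:one}, and double the weight of every group that is short.

No group of $B_0$ is short. A short group in $B_i$ weighs at most the average of $B_{i-1}$. So the short groups carry at most a $1/q$ fraction of the weight, and the total weight grows by a factor of at most $1+1/q$ per round. A group that is short in $a$ of $T$ rounds therefore satisfies $2^a\le m\,e^{T/q}$. For $T=q\lceil\log_2(2m)\rceil$ this gives $a/T\le3/q$. We take $q=\lceil3/\epsilon\rceil$ and the uniform distribution over the $T$ sets.

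\begin{proposition}
For every fixed $\epsilon>0$ and every feasible instance of \textbf{P.0}, one can compute in deterministic polynomial time a distribution over $O(\epsilon^{-1}\log(2m))$ sets, each with the guarantees of Proposition \ref{prop:one}, such that $\Pr[|S_t|\ge\alpha_t]\ge1-\epsilon$ for every $t\in[m]$.
\end{proposition}

\subsection{The Benefit of Randomization}
Let $LOT$ be the largest value of $\E f(O)$ over random independent sets $O$ with $\alpha_t\le\E|O_t|\le\beta_t$ for all $t$. This is the benchmark of Tang and Yuan \cite{tang}. In general $LOT/OPT$ can be $\Omega(\sqrt n)$, by the integrality gap of \cite{halabi24} combined with pipage rounding \cite{ccpv}. Slack removes this gap.

Suppose the instance is $q$-flexible with no exceptional groups. Run the local search with $k=3$ and $\lambda=2$, and let $O$ attain $LOT$. Each comparison walk of $O$ ends in $H\cup\{r\}$. It starts at $r$ or at a group with $\beta_t\ge1$. Such a group is reachable from $r$, directly if $S_t=\emptyset$ and through an item of $S_t$ otherwise. So all these walks lie in $R$. Summing (\ref{eq:bell}) over them and using submodularity gives
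\[f(O\mid S)-\sum_{t\in H}h(L_t)\le2f(S)+7\eta n+\sum_{t\in[m]\cap R}\phi_t\,\big(|O_t|-|S_t|\big).\]
If $\E|O_t|>|S_t|$, the arc $r\to t$ exists and (\ref{eq:bell}) gives $\phi_t\le3\eta$. If $\E|O_t|<|S_t|$, the arc $t\to r$ exists and (\ref{eq:bell}) gives $\phi_t\ge-3\eta$. So the last sum has expectation at most $3\eta n$. By (\ref{eq:round}) and Lemma \ref{lem:slack}, $\sum_{t\in H}h(L_t)\le2(q+1)Z$. Hence
\[LOT\le3f(S)+10\eta n+2(q+1)Z\le(2q+5)Z.\]
If $M=0$, then \textsc{Label} fails for every $\eta>0$, and the same bound shows that $LOT=0$.

\begin{proposition}
If an instance is $q$-flexible with no exceptional groups, then $LOT\le(2q+5)OPT$. A fair set of value at least $(1-\epsilon)LOT/(2q+5)$ can be found in time polynomial in $n$ and $1/\epsilon$.
\end{proposition}

\subsection{Instances with Little Slack}
For large $q$, the enumeration of walks can be replaced by the recursive greedy algorithm of Chekuri and P\'al \cite{pal}, in the form stated in \cite[Theorem 16]{chekuri}. It takes two endpoints, integer costs and a polynomially bounded budget. In time $|N|^{O(\log k)}$ it returns a walk within the budget whose value is at least $1/a$ times that of any such walk with at most $k$ arcs, where $a=O(\log k)$.

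Round the costs up to multiples of $\eta$, which adds $O(\eta n)$ to $Z$. In Steps 2 and 3 of \textsc{Label}, consider only the walks returned for $h(\cdot\mid L_u)$, over all endpoints $v,u$ and all budgets that are multiples of $\eta$ up to $k\,c(N)$. Treat the short closed walks in the same way, with objective $h$. On failure, (\ref{eq:bell}) holds with its left side divided by $a$, every cycle with $|C|\le k$ has $h(C)\le a\,c(C)$, and (\ref{eq:round}) is unchanged. So Lemma \ref{lem:portal} holds with its first sum multiplied by $a$. Taking $\epsilon=1/4$, so that $k=O(q)$, gives the following.

\begin{proposition}\label{prop:log}
For $q\ge2$, every $q$-flexible instance of \textbf{P.0} admits an exactly fair $\Omega(1/\log q)$-approximation in time $n^{O(\log q)}$.
\end{proposition}

Some dependence on the slack is necessary. Assume the projection games conjecture and $\mathrm{NP}\not\subseteq\bigcap_{\delta>0}\mathrm{ZPTIME}(2^{n^\delta})$. Then monotone submodular maximization over bipartite perfect matchings has no quasi-polynomial-time $\omega(\log\log n/\log n)$-approximation \cite[Theorem 6]{chekuri}.

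Fix $\gamma\in(0,1)$, and take such an instance with $n_0$ edges, objective $f_0$ and optimum $OPT_0$. Guess $\tau\in[OPT_0/2,OPT_0]$ among the numbers $2^if_0(\{e\})$ with $0\le i\le\log_2n_0$. Form $K=n_0^{\lceil2/\gamma\rceil}$ disjoint copies, and let $f$ be the sum of $\min\{f_0,\tau\}$ over the copies. Each left vertex defines a group with $\alpha_t=\beta_t=1$, consisting of its edges and one dummy. A set is independent if it has at most one edge at each right vertex and at most $b=\lceil m^{1-\gamma}\rceil$ dummies. Note that $b\le2K/n_0$.

A perfect matching together with $b$ uniformly random dummies gives every group slack at least $m^{-\gamma}$, and the optimum is $K\tau$. Consider a fair set of value at least $aK\tau$, where $a\ge4/n_0$. The copies in which it uses a dummy contribute at most $aK\tau/2$. So in some other copy it is a perfect matching of value at least $a\tau/2\ge a\,OPT_0/4$.

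\begin{proposition}
Under the assumptions above, for every fixed $\gamma\in(0,1)$, \textbf{P.0} has no quasi-polynomial-time $\omega(\log\log n/\log n)$-approximation on $\lceil m^\gamma\rceil$-flexible instances with no exceptional groups.
\end{proposition}

In these instances $\log q=\Theta(\log n)$, so on them Proposition \ref{prop:log} is tight up to a factor $O(\log\log q)$.

\section{Discussion on Other Variants of Fairness Constraints}
Lemma \ref{lem:portal} applies to any exchange graph with cheap round trips. We give two further examples and defer their proofs to the appendix.

\subsection{Selecting a Base}
Sometimes every position must be filled, so that items can no longer be dropped freely.
\begin{center}
\framebox{\begin{minipage}{0.75\textwidth}\small
\textbf{P.A} $\max_{S\subseteq V}f(S)$\\
\textbf{subject to:} $S$ is a base, and $\alpha_t\le|S_t|\le\beta_t$, $\forall t\in[m]$.
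\end{minipage}}
\end{center}

\begin{theorem}\label{thm:base}
Suppose some random base $P$ satisfies $\alpha_t+1/q\le\E|P_t|\le\beta_t-1/q$ for all $t$. Then a feasible $(1/2-\epsilon)$-approximation for \textbf{P.A} can be computed deterministically in time $n^{O(q\epsilon^{-2}\log(1/\epsilon))}$.
\end{theorem}

The proof allows $\alpha_t=-1$. By widening the quotas, every feasible instance of \textbf{P.A} therefore admits a $(1/2-\epsilon)$-approximate base with $\alpha_t-1\le|S_t|\le\beta_t+1$ for all $t$.

\subsection{Quotas on Two Attributes}
Now suppose that the groups form two partitions of $V$, so that each item $e$ has a first group $a(e)$ and a second group $b(e)$. This models, for example, the assignment of reviewers to papers with minimum and maximum loads on both sides.
\begin{center}
\framebox{\begin{minipage}{0.85\textwidth}\small
\textbf{P.B} $\max_{S\subseteq V}f(S)$\\
\textbf{subject to:} $\alpha_t\le|S_t|\le\beta_t$ for every group $t$ of either partition.
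\end{minipage}}
\end{center}

\begin{theorem}\label{thm:two}
Suppose some $x\in[0,1]^V$ satisfies $x(V_t)\le\beta_t$ for all $t$, and $x(V_t)\ge\alpha_t+1/q$ whenever $\alpha_t>0$. Then a feasible $(1/2-\epsilon)$-approximation for \textbf{P.B} can be computed deterministically in time $n^{O(q\epsilon^{-2}\log(1/\epsilon))}$.
\end{theorem}

Lowering each positive $\alpha_t$ by one, we see that every feasible instance of \textbf{P.B} admits this ratio with all groups of both partitions at most one item short.

\section{Conclusion}
For monotone submodular maximization over a matroid, a constant fraction of a spare item per group suffices for exact fairness with ratio $1/2-\epsilon$. Without any slack, the same ratio costs each group at most one item. We do not claim that the ratio is optimal; no algorithm with polynomially many value queries can beat $1-1/e$ by a constant \cite{nw}. We leave open whether the exponent of the running time in Theorem \ref{thm:main} must grow with $q$.

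\section{Appendix}
Both proofs use the algorithm of Section \ref{sec:alg} with $\theta=\epsilon^2/(2q+1)$, $j=\lceil\ln(1/\epsilon)/\theta\rceil$ and $k=4(j+3)$. We check that Lemma \ref{lem:improve} and the family $\mathcal{C}$ carry over. We then exhibit a set $H$ with $\sum_{v\in H}\rho(v)\le(2q+1)Z$ that contains at least $k/4-3=j$ of any $k$ consecutive vertices of a cycle. The final calculation of Section \ref{sec:alg} then applies unchanged.

We use one observation. Suppose a fractional circulation of cost at most $Z$ sends $y_t$ units along an arc between $r$ and each group $t$. Decompose it into weighted cycles. Each cycle has at most two arcs incident to $r$, and a cycle through $r$ and $t$ costs at least $\rho(t)$. Hence
\begin{equation}\label{eq:circ}
\sum_{t:\,y_t>0}y_t\,\rho(t)\le2Z.
\end{equation}

\subsection{Proof of Theorem \ref{thm:base}}
The sets of a given size that obey the quotas are the bases of a matroid, so the initial solution is found by matroid intersection. Delete the arcs $r\to s$ from the exchange graph. There are no arcs $e\to r$, since $S$ is a base. Every cycle now adds as many items as it removes, so Lemma \ref{lem:improve} returns a base. For a base $P$ the map $\pi$ is a bijection, so its comparison walks avoid the deleted arcs. In particular, $\mathcal{C}$ is constructed as before.

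Let $H=[m]$. As before, any $k$ consecutive vertices of a cycle include at least $k/3-3$ groups. Average the comparison walks of the random base $P$. Balance each group with $y_t=\big|\E|P_t|-|S_t|\big|$ units on $r\to t$ or on $t\to r$. The required arc exists because $\alpha_t\le\E|P_t|\le\beta_t$. Since $\sum_ty_t\le n$, this circulation costs at most $Z$.

If $|S_t|\in\{\alpha_t,\beta_t\}$, then $y_t\ge1/q$. Otherwise both arcs between $r$ and $t$ exist, and $\rho(t)=2\eta$. By (\ref{eq:circ}), $\sum_{t\in H}\rho(t)\le2qZ+2\eta n\le(2q+1)Z$.\qed

\subsection{Proof of Theorem \ref{thm:two}}
The initial solution is found by a flow computation. The exchange graph has the arcs $a(e)\to e\to b(e)$ for $e\notin S$, and $b(s)\to s\to a(s)$ for $s\in S$. A group $t$ of the first partition has the arc $r\to t$ if $|S_t|<\beta_t$, and the arc $t\to r$ if $|S_t|>\alpha_t$. For groups of the second partition these two arcs are reversed. The costs and $h$ are unchanged. Exchanging the items of any cycle preserves all quotas, so Lemma \ref{lem:improve} holds without the uncrossing step.

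Let $x'\in[0,1]^V$ obey all quotas. Send $x'_e$ units through each $e\notin S$ and $1-x'_s$ units through each $s\in S$. Balance each group with $y_t=\big|x'(V_t)-|S_t|\big|$ units on an arc to or from $r$. That arc exists because $x'$ obeys the quotas. This circulation has total arc flow at most $4n$ and cost at most $Z$. When $x'$ is the indicator vector of an optimal set, it splits into the family $\mathcal{C}$.

Let $H$ consist of the groups with $|S_t|=\alpha_t>0$, and of the items $s\in S$ for which both $a(s)$ and $b(s)$ exceed their lower quotas. Applying (\ref{eq:circ}) with $x'=x$ bounds the round trips of these groups by $2qZ$ in total. Each of these items lies on the cycle $r\to b(s)\to s\to a(s)\to r$, which costs $w(s)+4\eta$, so their round trips sum to at most $Z$.

Finally, every segment $b(s)\to s\to a(s)$ contains a vertex of $H$. Away from $r$, the vertex types along a cycle repeat with period four. So any $k$ consecutive vertices contain at least $k/4-3$ disjoint such segments.\qed

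\end{document}
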